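\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Online Robust Multivariate Linear Regression:\\
Exact Moment Conditions and Efficiency under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the averaged stochastic gradient estimates of Godichon-Baggioni, Robin and Sansonnet for robust multivariate linear regression, with steps of order $n^{-\gamma}$. We prove that they are asymptotically normal, and satisfy an exact law of the iterated logarithm, as soon as the covariates have a second moment. This holds for every $\gamma\in(1/2,1)$, in every dimension, and for symmetric noise that need not be Gaussian. For each of the other known rates we find the necessary and sufficient condition on the covariates. In particular, the mean quadratic error of the average is $O(1/n)$ if and only if $\Pb(\nm X>t)=O(t^{-2-1/(1-\gamma)})$. We then construct a robust one-pass estimate whose mean quadratic error is $O(1/n)$ under a second moment, for every symmetric noise. It uses neither the covariance nor the law of the noise, and it attains the Cram\'er--Rao bound whenever the Fisher information is finite.
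\end{abstract}

\section{Introduction}

A random pair $(X,Y)\in\R^p\times\R^q$ follows the multivariate linear model when
\begin{equation}\label{model}
Y=\beta^*X+\epsilon ,
\end{equation}
where the $q\times p$ matrix $\beta^*$ is unknown and the noise $\epsilon$ is independent of $X$. Independent copies $(X_n,Y_n)$ arrive one at a time, and some responses may be outliers. The task is to estimate $\beta^*$ without storing the data.

\medskip\noindent\textbf{Robust online estimation.}
\citet{GRS} apply a stochastic gradient algorithm, with steps $c_\gamma n^{-\gamma}$, to the unsquared Euclidean or Mahalanobis norm of the residual. Their main results (Theorems 2 and 3 of the revised version) concern the iterate $\beta_n$ and its weighted average $\overline\beta_n$. They assume that $\epsilon\sim\mathcal N(0,\Sigma)$, that $q\ge3$, and that $X$ has a moment whose order is at least $3$ and larger than $2/\gamma$. They obtain the asymptotic normality of $\overline\beta_n$ and the rates
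\begin{equation}\label{old:as}
\nm{\beta_n-\beta^*}^2=O(n^{-\gamma}\ln n),\qquad \nm{\overline\beta_n-\beta^*}^2=O(n^{-1}\ln n)\qquad a.s.
\end{equation}
When $X$ has moments of all orders, they also obtain
\begin{equation}\label{old:mse}
\E\nm{\beta_n-\beta^*}^2=O(n^{-\gamma}),\qquad \E\nm{\overline\beta_n-\beta^*}^2=O(n^{-1}).
\end{equation}
These theorems do not cover contaminated noise, and the Mahalanobis version needs $\Sigma$ to be known.

\medskip\noindent\textbf{Objective.}
We first determine exactly what these conclusions require of $X$, for the same algorithms, for all $q\ge1$ and for a class of noises that allows heavy tails and contamination. Asymptotic normality needs only $\E\nm X^2<\infty$, without which the limiting covariance is not defined. Under the same condition, the second rate in \eqref{old:as} improves to a law of the iterated logarithm with its exact constant. Each of the three remaining rates is equivalent to an explicit tail condition (Theorems \ref{th:as} and \ref{th:mse}).

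These equivalences show that a different algorithm is needed to reach a quadratic error of order $1/n$ under a second moment. Theorem \ref{th:eff} provides one. It makes a single pass, does not use $\Sigma$, and applies to every symmetric noise. Its asymptotic covariance is never larger than those above, and for Gaussian noise it is strictly smaller than that of the Mahalanobis estimate with known $\Sigma$.

\medskip\noindent\textbf{Some related works.}
The usual analysis of averaging \citep{PJ,Pel} bounds the linearization error of the mean gradient by a multiple of $\nm{\beta-\beta^*}^{1+\alpha}$, with $\gamma(1+\alpha)>1$. This condition is still used in the recent work of \citet{GS} on recursive medians, together with a moment of order larger than $2/\gamma$. In model \eqref{model} it can fail for every $\alpha>0$ when $X$ has only a second moment. Sufficient conditions for bounds in quadratic mean are given by \citet{GB} and \citet{GP}.

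For a scalar response, \citet{PF} treat Gaussian covariates and \citet{ZHCX} sub-exponential ones. \citet{WLWW} prove Gaussian approximations for constant steps and suffix averages under a moment of order at least four. These three papers give finite-sample bounds, and the last two cover general quantile levels. Our results are asymptotic, with $p$ and $q$ fixed, and rely on a symmetry assumption. We know of no earlier limit theorem for $\overline\beta_n$ under a second moment alone, nor of necessary conditions for \eqref{old:as} and \eqref{old:mse}.

Our proof uses the Poisson equation, a standard tool of stochastic approximation \citep{BMP}, and contraction under a coupling, as in \citet{JO} and \citet{DDB}. The new step is to apply them to the linearization error, which is an odd function, although the chain contracts only up to an additive term.

Efficient estimation under an unknown symmetric law goes back to \citet{Stone} and \citet{Bickel}. Recursive procedures for a scalar parameter were given by \citet{Fab73} and \citet{Nev}, and \citet{Fab78} guides an efficient recursion by a consistent pilot. We also borrow the growing family of moment conditions of \citet{Newey} and the trigonometric moments of \citet{FM}. Theorem \ref{th:eff} builds on these ideas. Its contribution is a multivariate online estimate for which the limit law, the exact almost sure rate, the exact quadratic error and robustness hold together, with only a second moment on $X$.

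\medskip\noindent\textbf{Outline.}
Section \ref{sec:frame} gives the algorithms and assumptions. Section \ref{sec:exact} states the exact conditions and Section \ref{sec:eff} presents the efficient estimate. Section \ref{sec:comp} compares costs and guarantees. All proofs are in Section \ref{sec:proofs}.

\section{Framework and assumptions}\label{sec:frame}

We write $\nm\cdot$ for the Euclidean and Frobenius norms, and $\varphi(\beta)\in\R^{pq}$ for the vector obtained by stacking the rows of $\beta$. Fix a positive definite $q\times q$ matrix $A$, and set
\[
\nm y_A=(y^TAy)^{1/2},\qquad \psi(y)=Ay/\nm y_A\quad(y\neq0),\qquad\psi(0)=0 .
\]
Let $\beta_0$ be deterministic. Let $\gamma_n=c_\gamma n^{-\gamma}$ with $c_\gamma>0$ and $\gamma\in(1/2,1)$, and let $w_k=(\ln(k+1))^w$ with $w\ge0$ and $0^0=1$. The estimates are
\begin{equation}\label{sgd}
\beta_n=\beta_{n-1}+\gamma_n\,\psi(Y_n-\beta_{n-1}X_n)X_n^T,\qquad
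\overline\beta_n=\frac{\sum_{k=0}^nw_k\beta_k}{\sum_{k=0}^nw_k}.
\end{equation}
The choices $A=I_q$ and $A=\Sigma^{-1}$ give the \emph{Online OLS} and \emph{Online WLS} estimates of \citet{GRS}. (In the latter the weights are shifted by one index, which does not affect our proofs.) We use three assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $\E\nm X^2<\infty$, and $S=\E[XX^T]$ is positive definite.
\item[\textbf{(A2)}] Either $\epsilon$ has the same law as $-\epsilon$, or $X$ has the same law as $-X$.
\item[\textbf{(A3)}] $\epsilon$ has a bounded density $\pi$. If $q=1$, then $\pi$ is continuous and positive at $0$.
\end{itemize}
No moment of $\epsilon$ is required. Assumptions (A2) and (A3) hold for Gaussian noise, and for $(1-f)\mathcal N(0,\Sigma)+fQ$ whenever $f<1$ and $Q$ is symmetric with a bounded continuous density. If $X$ is symmetric, they also hold for Gaussian noise plus an arbitrary independent outlier.

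Define
\[
J=\E\left[\frac{A-\psi(\epsilon)\psi(\epsilon)^T}{\nm\epsilon_A}\right]\quad\text{if }q\ge2,\qquad J=2\sqrt A\,\pi(0)\quad\text{if }q=1 .
\]
We shall see that $J$ is positive definite. The matrices $\zeta_k=J^{-1}\psi(\epsilon_k)X_k^TS^{-1}$ are i.i.d.\ and centered, and the covariance of $\varphi(\zeta_k)$ is
\[
V=\big(J^{-1}\E[\psi(\epsilon)\psi(\epsilon)^T]J^{-1}\big)\otimes S^{-1}.
\]
For Gaussian noise this is the covariance found by \citet{GRS}. If moreover $A=\Sigma^{-1}$, it equals $c_q\Sigma\otimes S^{-1}$, with $c_q=q/(\E\nm{\mathcal N(0,I_q)})^2>1$.

\section{Exact conditions for the online estimation of $\beta^*$}\label{sec:exact}

\subsection{Almost sure rates and asymptotic normality}

\begin{theorem}\label{th:as}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] The difference $\overline\beta_n-\beta^*-n^{-1}\sum_{k=1}^n\zeta_k$ is $o_{\Pb}(n^{-1/2})$, and is almost surely $o(\sqrt{\ln\ln n/n})$. Consequently,
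\[
\sqrt n\,\varphi(\overline\beta_n-\beta^*)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,V)
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{n\nm{\overline\beta_n-\beta^*}^2}{2\ln\ln n}=\lambda_{\max}(V)\quad a.s.
\]
\item[(ii)] One has $\nm{\beta_n-\beta^*}^2=O(n^{-\gamma}\ln n)$ almost surely if and only if
\begin{equation}\label{logmoment}
\E\left[\left(\frac{\nm X^2}{\ln(e+\nm X)}\right)^{1/\gamma}\right]<\infty .
\end{equation}
If \eqref{logmoment} fails, then $\limsup_n n^\gamma\nm{\beta_n-\beta^*}^2/\ln n=\infty$ almost surely.
\end{itemize}
\end{theorem}

Thus the average keeps its limit law even when the iterates lose their usual almost sure rate. Condition (A1) is the one that \citet{GRS} need for their offline estimates.

\begin{remark}
Take $p=q=1$ and Gaussian noise. The linearization error of the mean gradient at $\beta^*+\theta$ is then at least $c|\theta|\,\E[X^2\one_{|X|>1/|\theta|}]$ in absolute value. Under (A1) the last factor may tend to zero arbitrarily slowly. For this reason we do not add up the norms of these errors. We show that the errors cancel along the trajectory.
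\end{remark}

\subsection{Mean quadratic error}

For $s>0$, consider the tail condition
\begin{equation}\tag{$T_s$}\label{tail}
\Pb(\nm X>t)=O\big(t^{-2-s/(1-\gamma)}\big)\qquad(t\to\infty).
\end{equation}

\begin{theorem}\label{th:mse}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For $0<s\le\gamma$, one has $\E\nm{\beta_n-\beta^*}^2=O(n^{-s})$ if and only if \eqref{tail} holds.
\item[(ii)] For $0<s\le1$, one has $\E\nm{\overline\beta_n-\beta^*}^2=O(n^{-s})$ if and only if \eqref{tail} holds.
\item[(iii)] One has $n\,\E\nm{\overline\beta_n-\beta^*}^2\to\tr V$ if and only if $\Pb(\nm X>t)=o\big(t^{-2-1/(1-\gamma)}\big)$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\gamma=2/3$, the two bounds in \eqref{old:mse} are equivalent to tails of order $t^{-4}$ and $t^{-5}$ respectively. Since $2+1/(1-\gamma)>4$, there is no $\gamma\in(1/2,1)$ for which a fourth moment guarantees the rate $1/n$. The obstruction is a single large early covariate. The first $n$ steps add up to order $n^{1-\gamma}$, so they cannot undo a larger displacement.
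\end{remark}

\section{Efficient estimation when the law of the noise is unknown}\label{sec:eff}

In this section the law $P$ of $\epsilon$ is only assumed to be symmetric. It may have atoms and need not have any moment.

\subsection{A one-pass algorithm}

Divide time into the epochs $\mathcal T_j=\{2^{j-1},\dots,2^j-1\}$, $j\ge1$. For $k\in\mathcal T_j$, set $\tilde X_k=X_k\one_{\nm{X_k}\le j}$. A pilot estimate is computed from a deterministic $\tilde\beta_0$ by
\begin{equation}\label{pilot}
e_k=Y_k-\tilde\beta_{k-1}X_k,\qquad
\tilde\beta_k=\tilde\beta_{k-1}+\gamma_k\frac{e_k\tilde X_k^T}{\sqrt{1+\nm{e_k}^2}} .
\end{equation}
Fix a dense sequence $(t_i)$ in $\R^q$ with $\nm{t_i}=O(i)$. Fix also nondecreasing positive integers $d_j=O(j)$ that tend to infinity, as slowly as desired. Let
\[
\Phi_j(y)=(\sin\ip{t_1}y,\dots,\sin\ip{t_{d_j}}y)^T,
\]
and let $\nabla\Phi_j$ be its $d_j\times q$ Jacobian matrix. During epoch $j-1$, compute the running averages $\hat G_j$, $\hat Q_j$ and $\hat S_j$ of
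\[
\Phi_j(e_k)\Phi_j(e_k)^T,\qquad\nabla\Phi_j(e_k),\qquad X_kX_k^T\one_{\nm{X_k}\le j}\qquad(k\in\mathcal T_{j-1}).
\]
At the end of that epoch, set $\hat K_j=(\hat G_j+j^{-1}I)^{-1}$ and $\hat B_j=(\hat Q_j^T\hat K_j\hat Q_j)^{-1}\hat Q_j^T\hat K_j$. For $k\in\mathcal T_j$, correct the pilot as follows:
\begin{equation}\label{onestep}
\eta_k=\tilde\beta_{k-1}+\hat B_j\Phi_j(e_k)\tilde X_k^T\hat S_j^{-1}.
\end{equation}
The correction is omitted if $j=1$, if one of the inverses does not exist, or if $\max(\nm{\hat B_j},\nm{\hat S_j^{-1}})>j$. The final estimate $\hat\beta_n$ is the projection of $\overline\eta_n=n^{-1}\sum_{k=1}^n\eta_k$ onto the closed ball with center $\tilde\beta_n$ and radius $n^{-1/4}$.

\subsection{Convergence, efficiency and robustness}

Let $\mathcal E$ be the set of all maps $\chi=B\Phi_j:\R^q\to\R^q$, with $j\ge1$ and $B$ a $q\times d_j$ matrix, such that $\E[\nabla\chi(\epsilon)]=I_q$. This set is convex, and we shall check that it is not empty. Let $\chi_*$ be the element of smallest norm in its closure $\overline{\mathcal E}$ in $L^2(P)$, and set
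\[
V_*=\E[\chi_*(\epsilon)\chi_*(\epsilon)^T]\otimes S^{-1}.
\]
We say that $P$ has finite Fisher information if it has a weakly differentiable density $\pi$ whose score $\ell=-\nabla\pi/\pi$ is in $L^2(P)$. We then write $\mathcal I=\E[\ell(\epsilon)\ell(\epsilon)^T]$.

\begin{theorem}\label{th:eff}
Assume (A1), and that $\epsilon$ has the same law as $-\epsilon$.
\begin{itemize}
\item[(i)] One has $\hat\beta_n-\beta^*=n^{-1}\sum_{k=1}^n\chi_*(\epsilon_k)X_k^TS^{-1}+o_{\Pb}(n^{-1/2})$, and $\sqrt n\,\varphi(\hat\beta_n-\beta^*)$ converges in law to $\mathcal N(0,V_*)$. Moreover,
\[
\limsup_{n\to\infty}\frac{n\nm{\hat\beta_n-\beta^*}^2}{2\ln\ln n}=\lambda_{\max}(V_*)\quad a.s.
\qquad\text{and}\qquad
n\,\E\nm{\hat\beta_n-\beta^*}^2\to\tr V_* .
\]
\item[(ii)] If (A3) holds, then $V_*\preceq V$ for every $A$. If $P$ has finite Fisher information, then $\chi_*=\mathcal I^{-1}\ell$ and $V_*=\mathcal I^{-1}\otimes S^{-1}$. If $P=\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, then $V_*=\Sigma\otimes S^{-1}\prec V$ for every $A$.
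\item[(iii)] Let $f<1/2$. Suppose that the observations are marked independently with probability $f$, independently of $(X_k,\epsilon_k)_{k\ge1}$. Suppose that each marked response is replaced by an arbitrary value, which may depend on the present and past data. Then $\limsup_n\nm{\hat\beta_n-\beta^*}\le R$ almost surely, where $R<\infty$ depends only on $f$ and on the laws of $X$ and $\epsilon$.
\end{itemize}
\end{theorem}

The matrix $\mathcal I^{-1}\otimes S^{-1}$ is the Cram\'er--Rao bound of the model in which $P$ is known. Part (iii) is the counterpart, for the algorithm itself, of the population breakdown bound in Theorem 1 of \citet{GRS}.

\begin{remark}
The gain grows with the contamination. Let $P=(1-f)\mathcal N(0,\Sigma)+f\mathcal N(0,t^2\Sigma)$ and $A=\Sigma^{-1}$. As $t\to\infty$,
\[
V\to\frac{c_q}{(1-f)^2}\,\Sigma\otimes S^{-1},\qquad V_*\to\frac1{1-f}\,\Sigma\otimes S^{-1}.
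\]
The first limit holds because contamination multiplies $J$ by $1-f+f/t$. The second follows from Fatou's lemma and the convexity of the Fisher information.
\end{remark}

\begin{remark}
If $\E\nm\epsilon^2<\infty$, one may use instead $\Phi_j(y)=(j\sin(y_i/j))_{i\le q}$, which has fixed dimension $q$. Parts (i) and (iii) then hold with $\chi_*(y)=y$, as noted in the proof. Efficiency in the Gaussian model therefore needs only a fixed number of stored values.
\end{remark}

\section{Complexity and comparison with earlier results}\label{sec:comp}

One step of \eqref{sgd} costs $O(pq+q^2)$ operations. In epoch $j$, one step of \eqref{pilot}--\eqref{onestep} costs $O(p^2+q^2+d_{j+1}^2)$ operations, and the memory is of the same order. Matrices are inverted only at the end of an epoch, hence $O(\ln n)$ times in all. Table \ref{tab} collects the conditions for \eqref{sgd}. For $\hat\beta_n$, every conclusion listed for $\overline\beta_n$ holds under (A1), with $V_*$ in place of $V$.

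\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Conclusion & \citet{GRS} & This paper\\
 & Gaussian noise, $q\ge3$ & (A1)--(A3), $q\ge1$\\
\midrule
Normality of $\overline\beta_n$ & moment of order $\ge3$ and $>2/\gamma$ & no further condition\\
Almost sure rate of $\overline\beta_n$ & same, rate $\ln n/n$ & same, exact rate $\ln\ln n/n$\\
Almost sure rate of $\beta_n$ & same & iff \eqref{logmoment}\\
$\E\nm{\beta_n-\beta^*}^2=O(n^{-\gamma})$ & all moments & iff $(T_\gamma)$\\
$\E\nm{\overline\beta_n-\beta^*}^2=O(1/n)$ & all moments & iff $(T_1)$\\
$n\E\nm{\overline\beta_n-\beta^*}^2\to\tr V$ & not stated & iff $(T_1)$ with $o$ for $O$\\
\bottomrule
\end{tabular}
\caption{Conditions on $X$ for the estimates \eqref{sgd}.}\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

We write $\E_k$ for the conditional expectation given the history up to time $k$, and $\E[W;\Omega]$ for $\E[W\one_\Omega]$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

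Every recursion below has the form
\begin{equation}\label{generic}
\theta_k=\theta_{k-1}-\gamma_kg_k,\qquad\nm{g_k}\le\kappa\nm{X_k},
\end{equation}
with $\theta_0$ deterministic and $(g_k)$ adapted. To such a recursion we attach $U_k=\kappa(\nm{X_k}+\E\nm X)$, the window length $\tau_n=\lceil1/\gamma_n\rceil$, and
\begin{gather*}
Z_k=(\nm{\theta_k}^2+\gamma_k)^{1/2},\qquad M_n=\sum_{k=1}^n(Z_k-\E_{k-1}Z_k),\qquad M_m^*=\sup_{k\ge m}|M_k-M_m|,\\
D_n=\max\{|M_k-M_i|:\ n/2\le i\le k\le n,\ k-i\le\tau_n\}.
\end{gather*}
Since $Z_k$ is a $1$-Lipschitz function of $\theta_k$,
\begin{equation}\label{incM}
|M_k-M_{k-1}|\le\gamma_k(\nm{g_k}+\E_{k-1}\nm{g_k})\le\gamma_kU_k .
\end{equation}
Lemma \ref{lem:mart} controls martingales of this kind, and Lemma \ref{lem:stab} bounds $Z_n$ in terms of $M$. Both are stated and proved in Section \ref{sec:lemmas}, independently of the rest.

\subsection{Proof of Theorem \ref{th:as}}

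Set $\theta_k=\beta_k-\beta^*$ and $g_k(\theta)=-\psi(\epsilon_k-\theta X_k)X_k^T$. For $y\ne0$ we have $\kappa_0\le\nm{\psi(y)}\le\kappa$, where $\kappa_0^2$ and $\kappa^2$ are the extreme eigenvalues of $A$. Hence \eqref{generic} holds with $g_k=g_k(\theta_{k-1})$. Under either form of (A2),
\begin{equation}\label{sym}
g_k(-\theta)\ \text{ has the same law as }\ -g_k(\theta).
\end{equation}

\noindent\textbf{The mean gradient.}
The usual bound on the difference of two normalized vectors gives, for $y\neq0$,
\begin{equation}\label{psi}
\nm{\psi(y)-\psi(y')}\le C\min(1,\nm{y-y'}/\nm y).
\end{equation}
Let $\Psi(u)=-\E\psi(\epsilon-u)$. We claim that $J$ is positive definite and that
\begin{gather}
\E\nm{\psi(\epsilon-u)-\psi(\epsilon-v)}\le L\nm{u-v},\label{L1}\\
\nm{\Psi(u)-\Psi(v)-J(u-v)}\le\omega_0(\max(\nm u,\nm v))\,\nm{u-v},\label{strict}
\end{gather}
where $L$ is a constant and $\omega_0$ is bounded, nondecreasing and tends to $0$ at $0$.

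For $q=1$ this follows from $\psi=\sqrt A\,\mathrm{sign}$ and $\Psi(u)=\sqrt A\,(2\Pb(\epsilon\le u)-1)$. For $q\ge2$, the bounded density gives $\sup_u\E\nm{\epsilon-u}^{-3/2}<\infty$, so \eqref{psi} implies \eqref{L1}. The Jacobian $\nabla\psi(y)=(A-\psi(y)\psi(y)^T)/\nm y_A$ has norm at most $C/\nm y$. By uniform integrability, $u\mapsto\E\nabla\psi(\epsilon-u)$ is bounded and continuous. The segment from $\epsilon-u$ to $\epsilon-v$ almost surely avoids $0$, and integrating along it gives \eqref{strict}. Finally, $\nabla\psi(y)$ is positive semidefinite with kernel $\R y$, so $J$ is positive definite.

Now set
\[
h(\theta)=\E g_1(\theta)=\E[\Psi(\theta X)X^T],\qquad H\theta=J\theta S,\qquad r(\theta)=h(\theta)-H\theta .
\]
The functions $h$ and $r$ are odd by \eqref{sym}. By \eqref{strict}, $r$ is Lipschitz on $\Ball_\rho=\{\nm\theta\le\rho\}$ with constant
\[
\omega(\rho)=\E[\omega_0(\rho\nm X)\nm X^2],
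\]
and $\omega(\rho)\to0$ as $\rho\to0$ by dominated convergence. Let $\mu=\lambda_{\min}(J)\lambda_{\min}(S)$, and fix $\rho_0\in(0,1]$ with $\omega(\rho_0)\le\mu/2$. Then
\begin{equation}\label{mono}
\ip{h(x)-h(x')}{x-x'}\ge\tfrac\mu2\nm{x-x'}^2\qquad(x,x'\in\Ball_{\rho_0}).
\end{equation}
The map $h$ is monotone everywhere, because $g_k$ is a subgradient of a convex function. Therefore $\ip{h(\theta)}\theta\ge\frac\mu2\nm\theta\min(\nm\theta,\rho_0)$ for all $\theta$. Both parts of Lemma \ref{lem:stab} apply, the first one for every $\rho>0$. In particular, almost surely,
\begin{equation}\label{window}
\theta_n\to0\qquad\text{and}\qquad\nm{\theta_n}=O(\sqrt{\gamma_n}+D_n).
\end{equation}

\noindent\textbf{A first almost sure rate.}
Let $\nu=2^j$ be large and let $\delta>0$. Cut $[\nu/2,2\nu]$ into $O(\nu/\tau_{2\nu})$ consecutive intervals of length $\tau_{2\nu}$, the last one possibly shorter. By Lemma \ref{lem:mart}(i), the probability that on one of them $M$ moves by more than $\delta\gamma_\nu\sqrt\nu$ from its initial value is at most
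\[
C\nu\,\Pb(U_1>c\sqrt\nu)+C\nu^{1-b(1-\gamma)},
\]
with constants depending on $\delta$ and $b$. For $b(1-\gamma)>1$ this is summable in $j$, since $\E U_1^2<\infty$. Outside this event, $D_n\le4\delta\gamma_\nu\sqrt\nu$ for all $n\in[\nu,2\nu]$. As $n\gamma_n\to\infty$, \eqref{window} and the Borel--Cantelli lemma give
\begin{equation}\label{crude}
\nm{\theta_n}=o(\gamma_n\sqrt n)\qquad a.s.
\end{equation}

\noindent\textbf{Contraction up to an additive term.}
Fix $\rho\le\rho_0$. Let $\Pi$ be the projection onto $\Ball_\rho$, and let $F_k(x)=\Pi(x-\gamma_kg_k(x))$. We show that
\begin{equation}\label{contract}
\E\nm{F_k(x)-F_k(x')}\le(1-\mu\gamma_k/4)\nm{x-x'}+C\gamma_k^2\qquad(x,x'\in\Ball_\rho),
\end{equation}
with $C$ independent of $\rho$. Put $z=x-x'\neq0$ and $\Delta=g_k(x)-g_k(x')$. The concavity of the square root and the triangle inequality give
\[
\nm{z-\gamma_k\Delta}\le\nm z-\gamma_k\frac{\ip\Delta z}{\nm z}+\min\left(\frac{\gamma_k^2\nm\Delta^2}{2\nm z},\,2\gamma_k\nm\Delta\right).
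\]
We have $\nm\Delta\le2\kappa\nm{X_k}$, and $\E[\nm\Delta\mid X_k]\le L\nm z\nm{X_k}^2$ by \eqref{L1}. Choose $K$ such that $2L\,\E[\nm X^2;\nm X>K]\le\mu/4$. Use the first term of the minimum when $\nm{X_k}\le K$, and the second one otherwise. The expectation of the minimum is then at most
\[
\kappa KL\,\E\nm X^2\,\gamma_k^2+\tfrac\mu4\gamma_k\nm z .
\]
Since $\E\ip\Delta z\ge\frac\mu2\nm z^2$ by \eqref{mono} and $\Pi$ is $1$-Lipschitz, \eqref{contract} follows.

\medskip\noindent\textbf{Cancellation of the linearization errors.}
The \emph{projected chain started at time $m$} is defined by $x_m=\Pi\theta_m$ and $x_k=F_k(x_{k-1})$ for $k>m$. It coincides with $(\theta_k)_{k\ge m}$ on the event
\[
\Omega_m=\{\Theta_m\le\rho\},\qquad\text{where }\Theta_m=\sup_{k\ge m}\nm{\theta_k}.
\]
These events increase with $m$, and $\Pb(\Omega_m)\to1$.

\begin{lemma}\label{lem:poisson}
There are $m_1$ and $C$, independent of $\rho\le\rho_0$, with the following property. For the projected chain started at any $m\ge m_1$, there is a martingale $(N_k)_{k\ge m}$ such that $\nm{N_k-N_{k-1}}\le C\omega(\rho)U_k$ and, for $m\le l<n$,
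\[
\Big\|\sum_{k=l+1}^nr(x_{k-1})-(N_n-N_l)\Big\|\le C\left(\frac{\nm{x_l}}{\gamma_l}+\frac{\nm{x_n}}{\gamma_n}+n^{1-\gamma}\right).
\]
\end{lemma}

\begin{proof}
We argue entry by entry, so we may treat $r$ as real valued. Write $\omega=\omega(\rho)$ and $\lambda_k=8\omega/(\mu\gamma_k)$. Choose $m_1$ such that $\mu\gamma_k\le1$ and $\gamma_k^{-1}-\gamma_{k-1}^{-1}\le\mu/8$ for $k>m_1$. Then $\lambda_k-\omega\le\lambda_{k-1}$.

Let $P_kv(x)=\E v(F_k(x))$. By \eqref{sym}, and because $\Pi$ is odd, $P_k$ maps odd functions to odd functions. If $v$ is odd and $\lambda_k$-Lipschitz on $\Ball_\rho$, then \eqref{contract} gives
\[
|P_kv(x)-P_kv(x')|\le(\lambda_k-2\omega)\nm{x-x'}+C\omega\gamma_k .
\]
We remove the additive term with the infimum formula of \citet{McS}:
\[
\tilde v(x)=\inf_{x'\in\Ball_\rho}\{P_kv(x')+(\lambda_k-2\omega)\nm{x-x'}\},\qquad
\tilde P_kv(x)=\frac{\tilde v(x)-\tilde v(-x)}2 .
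\]
We have $P_kv-C\omega\gamma_k\le\tilde v\le P_kv$. Thus $\tilde P_kv$ is odd, $(\lambda_k-2\omega)$-Lipschitz, and within $C\omega\gamma_k$ of $P_kv$. It follows that $r+\tilde P_kv$ is odd and $\lambda_{k-1}$-Lipschitz.

For a terminal time $\nu$, set $u_\nu^\nu=0$ and $u^\nu_{k-1}=r+\tilde P_ku^\nu_k$ for $m_1<k\le\nu$. Each $u_k^\nu$ is odd and $\lambda_k$-Lipschitz. By the Arzel\`a--Ascoli theorem and diagonal extraction, along a subsequence of terminal times $u_k^\nu$ converges uniformly for every $k\ge m_1$. The limits $u_k$ are odd and $\lambda_k$-Lipschitz, and they solve an approximate Poisson equation:
\[
\sup_{\Ball_\rho}|u_{k-1}-r-P_ku_k|\le C\omega\gamma_k .
\]
Let $N_m=0$ and $N_k-N_{k-1}=u_k(x_k)-P_ku_k(x_{k-1})$. This is a martingale. Since $\nm{x_k-x_{k-1}}\le\kappa\gamma_k\nm{X_k}$, its increments are at most $\lambda_k\gamma_kU_k=8\omega U_k/\mu$ in absolute value. Moreover,
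\[
\big|r(x_{k-1})-[u_{k-1}(x_{k-1})-u_k(x_k)]-(N_k-N_{k-1})\big|\le C\omega\gamma_k .
\]
Sum over $k$, and use $|u_k(x)|\le\lambda_k\nm x$ and $\omega\le\mu/2$.
\end{proof}

\noindent\textbf{Expansion of the sum of the iterates.}
Let $\xi_k=-g_k(0)=H\zeta_k$, and let $\delta_k=g_k(\theta_{k-1})-g_k(0)-h(\theta_{k-1})$, which is a martingale difference. The recursion gives
\begin{equation}\label{decomp}
R_{l,n}:=\sum_{k=l+1}^n(H\theta_{k-1}-\xi_k)
=\sum_{k=l+1}^n\frac{\theta_{k-1}-\theta_k}{\gamma_k}-\sum_{k=l+1}^n\delta_k-\sum_{k=l+1}^nr(\theta_{k-1}).
\end{equation}
Call a sequence \emph{negligible} if it is $o_\Pb(\sqrt n)$ and almost surely $o(\sqrt{n\ln\ln n})$. We show that, for $l=0$, the three sums on the right are negligible.

The first sum equals
\begin{equation}\label{abel}
\frac{\theta_l}{\gamma_{l+1}}-\frac{\theta_n}{\gamma_n}+\sum_{k=l+1}^{n-1}\left(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\right)\theta_k .
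\end{equation}
It is almost surely $o(\sqrt n)$ by \eqref{crude}.

For the second sum, let $W_k^\rho=C\nm{X_k}\min(1,\rho\nm{X_k}/\nm{\epsilon_k})$. By \eqref{psi}, $W_k^\rho$ bounds $\nm{g_k(\theta)-g_k(0)}$ on $\Ball_\rho$, and $\E(W_1^\rho)^2\to0$ as $\rho\to0$. The inequality $\E\nm{\delta_k}^2\le\E(W_1^\rho)^2+C\Pb(\nm{\theta_{k-1}}>\rho)$ shows that
\begin{equation}\label{delta}
\E\nm{\delta_k}^2\to0 ,
\end{equation}
so the sum is $o_\Pb(\sqrt n)$. Next apply Lemma \ref{lem:mart}(ii) to the entries of $\delta_k\one_{\nm{\theta_{k-1}}\le\rho}$, which are dominated by $W_k^\rho+\E W_1^\rho$. The indicator is eventually $1$. Letting $\rho\to0$ along a sequence gives the almost sure bound.

For the third sum, Lemma \ref{lem:poisson} and \eqref{crude} show that it equals $N_n-N_m+o(\sqrt n)$ almost surely on $\Omega_m$. Chebyshev's inequality and Lemma \ref{lem:mart}(ii), followed by $m\to\infty$, give for every $t>0$
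\[
\limsup_n\Pb\Big(\Big\|\sum_{k=1}^nr(\theta_{k-1})\Big\|>t\sqrt n\Big)\le\frac{C\omega(\rho)^2}{t^2},
\qquad
\limsup_n\frac{\nm{\sum_{k=1}^nr(\theta_{k-1})}}{\sqrt{n\ln\ln n}}\le C\omega(\rho)\quad a.s.
\]
The left sides do not depend on $\rho$, so they vanish. Hence $R_{0,n}$ is negligible.

\medskip\noindent\textbf{The weighted average.}
We have
\begin{equation}\label{Tn}
T_n:=\sum_{k=0}^n\theta_k=\sum_{k=1}^n\zeta_k+H^{-1}R_{0,n}+\theta_n .
\end{equation}
The weights satisfy $\sum_{k\le n}w_k\sim nw_n$ and $0\le w_{k+1}-w_k\le Cw_n/((k+1)\ln(k+2))$ for $k<n$. Summation by parts therefore gives, with a deterministic $o(1)$,
\begin{equation}\label{weights}
\nm{n(\overline\beta_n-\beta^*)-T_n}\le o(1)\nm{T_n}+C\sum_{k<n}\frac{\nm{T_k}}{(k+1)\ln(k+2)} .
\end{equation}
By \eqref{Tn}, $T_n=O_\Pb(\sqrt n)$ and $T_n=O(\sqrt{n\ln\ln n})$ almost surely. So the right side of \eqref{weights} is negligible. This proves the expansion in (i). The central limit theorem and the Hartman--Wintner law of the iterated logarithm for the vectors $\varphi(\zeta_k)$ complete the proof of (i).

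\medskip\noindent\textbf{The rate of the iterates.}
Let $b_n=(n^\gamma\ln n)^{1/2}$, so that $\gamma_nb_n$ is of order $\sqrt{\gamma_n\ln n}$. The number of $n$ with $b_n<t$ is of order $(t^2/\ln t)^{1/\gamma}$. Hence, for every $c>0$, \eqref{logmoment} is equivalent to $\sum_n\Pb(\nm X>cb_n)<\infty$.

If \eqref{logmoment} fails, the second Borel--Cantelli lemma gives $\limsup_n\nm{X_n}/b_n=\infty$ almost surely. The residuals are almost surely nonzero, so $\nm{\theta_n-\theta_{n-1}}\ge\kappa_0\gamma_n\nm{X_n}$. Thus $\limsup_n\nm{\theta_n}/(\gamma_nb_n)=\infty$.

Suppose that \eqref{logmoment} holds. By \eqref{window}, it is enough to prove $D_n=O(\gamma_nb_n)$. Set $y_n=b_n/\ln n$. For $k\in[n/2,n]$, split the increment $M_k-M_{k-1}$ into three parts: its restriction to $\{U_k>y_n\}$, minus the conditional mean of this restriction, and its centered restriction to $\{U_k\le y_n\}$. We bound their sums over windows of at most $\tau_n$ indices.

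All moments of $U_1$ of order less than $2/\gamma$ are finite, so $\Pb(U_1>y_n)\le n^{-1+o(1)}$. The probability that some window contains $K$ indices with $U_k>y_n$ is at most $n(\tau_nn^{-1+o(1)})^K$. This is summable if $K(1-\gamma)>2$. Also $U_k\le b_k$ eventually. So the first parts contribute $O(\gamma_nb_n)$ almost surely. The second parts contribute at most $C\tau_n\gamma_n\E U_1^2/y_n=O(\gamma_nb_n)$.

The third parts are martingale differences bounded by $C\sqrt{\gamma_n/\ln n}$, with total conditional variance at most $C\gamma_n$ on a window. By \eqref{freedman}, the probability that their sum exceeds $K'\sqrt{\gamma_n\ln n}$ in absolute value on some window is at most $2n^{1-cK'}$, for $K'\ge1$. This is summable for large $K'$, which proves (ii).\qed

\subsection{Proof of Theorem \ref{th:mse}}

We keep the preceding notation. Let $s\in(0,1]$ and $a=2+s/(1-\gamma)$, so that $s=(1-\gamma)(a-2)$.

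\medskip\noindent\textbf{Necessity.}
The relative weight of $\beta_0$ in $\overline\beta_n$ is at most $1/2$, and $\nm{\theta_1-\theta_0}\ge\kappa_0\gamma_1\nm{X_1}$ almost surely. Hence both $\nm{\beta_n-\beta^*}$ and $\nm{\overline\beta_n-\beta^*}$ are at least
\[
\tfrac12\kappa_0\gamma_1\nm{X_1}-\nm{\theta_0}-\kappa\sum_{k=2}^n\gamma_k\nm{X_k}.
\]
The last sum is independent of $X_1$. By Markov's inequality it is at most $Cn^{1-\gamma}$ with probability at least $1/2$. So, for a large constant $K$, there are events $E_n\subset\{\nm{X_1}>Kn^{1-\gamma}\}$ on which both errors exceed $n^{1-\gamma}$, with $\Pb(E_n)\ge\frac12\Pb(\nm X>Kn^{1-\gamma})$.

If either mean quadratic error is $O(n^{-s})$, then $\Pb(\nm X>Kn^{1-\gamma})=O(n^{-a(1-\gamma)})$. This gives \eqref{tail} by monotonicity of the tail. If $n\E\nm{\overline\beta_n-\beta^*}^2\to\tr V$, then Theorem \ref{th:as} shows that $n\nm{\overline\beta_n-\beta^*}^2$ is uniformly integrable. Its integral over $E_n$ tends to $0$, which gives the condition in (iii).

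\medskip
We turn to sufficiency and assume \eqref{tail}. The \emph{little-$o$ case} is the one in which $\Pb(\nm X>t)=o(t^{-a})$. Fix $\rho\le\rho_0$.

\medskip\noindent\textbf{Large excursions.}
We claim that
\begin{equation}\label{exc}
\E[\Theta_m^2;\Omega_m^c]=O(m^{-s}),\qquad\text{with $o(m^{-s})$ in the little-$o$ case.}
\end{equation}
By Lemma \ref{lem:stab}(i),
\[
\Theta_{2m}^2\one_{\Theta_{2m}>\rho}\le64(M_m^*)^2\one_{M_m^*>\rho/8}+\Xi^2\one_{\Xi>c'm^{1-\gamma}}.
\]
Choose an integer $b$ with $2b>a$ and $b(2\gamma-1)\ge a\gamma-1$. Lemma \ref{lem:mart}(i) gives
\begin{equation}\label{Mtail}
\Pb(M_m^*>t)\le\sum_{k>m}\Pb\left(\gamma_kU_1>\frac t{4b}\right)+C\left(\frac{m^{1-2\gamma}}{t^2}\right)^b .
\end{equation}
For $t\ge\rho/8$ this is at most $C_\rho m^{1-a\gamma}t^{-a}$. Thus $\E[(M_m^*)^2;M_m^*>\rho/8]=O(m^{1-a\gamma})$. This is $o(m^{-s})$, because $a\gamma-1-s=(a-1)(2\gamma-1)>0$.

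Next, $\Xi\le C+C\sum_{k\le m_0}\nm{X_k}+2M^*_{m_0}$, so \eqref{Mtail} gives $\Pb(\Xi>t)=O(t^{-a})$. In the little-$o$ case it gives $o(t^{-a})$, by dominated convergence and $\sum_k\gamma_k^a<\infty$. Integrating this tail beyond $c'm^{1-\gamma}$ proves \eqref{exc}.

\medskip\noindent\textbf{The iterates.}
By \eqref{mono}, the projected chain started at $m\ge m_1$ satisfies $\E\nm{x_k}^2\le(1-\mu\gamma_k)\E\nm{x_{k-1}}^2+C\gamma_k^2$. Iterating from $\lfloor k/2\rfloor$, where its norm is at most $1$, we get
\begin{equation}\label{local}
\E\nm{x_k}^2\le C\gamma_k\qquad(k\ge2m).
\end{equation}
With $m=\lfloor n/2\rfloor$, it follows that $\E\nm{\theta_n}^2\le\E\nm{x_n}^2+\E[\Theta_m^2;\Omega_m^c]=O(n^{-\gamma}+n^{-s})$. This proves (i).

\medskip\noindent\textbf{The average.}
Let $l$ be large, $l<n\le2l$ and $m=\lfloor l/2\rfloor$. All bounds below are uniform in $n$. On $\Omega_m$ we may replace $\theta_k$ by $x_k$ in the first and third sums of \eqref{decomp}. Then \eqref{abel}, \eqref{delta}, \eqref{local} and Lemma \ref{lem:poisson} give
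\[
\nm{R_{l,n}\one_{\Omega_m}}_{L^2}\le C\gamma_l^{-1/2}+o(\sqrt l)+C\omega(\rho)\sqrt l+Cl^{1-\gamma}=C\omega(\rho)\sqrt l+o(\sqrt l).
\]
On $\Omega_m^c$ we use $\nm{R_{l,n}}\le Cl\Theta_m+\nm{\sum_{k=l+1}^n\xi_k}$. The family $\nm{\xi_1+\dots+\xi_k}^2/k$, $k\ge1$, is uniformly integrable, and $\Pb(\Omega_m^c)\to0$. So the second term contributes $o(\sqrt l)$ in $L^2$. We obtain
\[
\max_{l<n\le2l}\nm{R_{l,n}}_{L^2}\le C\omega(\rho)\sqrt l+o(\sqrt l)+Cl\,\E[\Theta_m^2;\Omega_m^c]^{1/2},
\]
with $C$ independent of $\rho$. By \eqref{exc} the left side is $O(l^{1-s/2})$. In the little-$o$ case with $s=1$ it is $o(\sqrt l)$, because $\rho$ is arbitrary.

Summing over dyadic blocks gives $\nm{R_{0,n}}_{L^2}=O(n^{1-s/2})$ and $o(\sqrt n)$ respectively. In the first case, \eqref{Tn} and \eqref{weights} give (ii). In the second they give $\nm{n(\overline\beta_n-\beta^*)-\sum_{k\le n}\zeta_k}_{L^2}=o(\sqrt n)$, which proves (iii).\qed

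\subsection{Proof of Theorem \ref{th:eff}}

\noindent\textbf{The population quantities.}
Set $G_j=\E[\Phi_j(\epsilon)\Phi_j(\epsilon)^T]$, $Q_j=\E\nabla\Phi_j(\epsilon)$ and $S_j=\E[XX^T;\nm X\le j]$. The rows of $Q_j$ are $\E[\cos\ip{t_i}\epsilon]\,t_i^T$. The characteristic function of $\epsilon$ is positive near $0$ and the $t_i$ are dense. So there is $j_0$ such that, for $j\ge j_0$, $Q_j$ has rank $q$ and $S_j$ is positive definite. In particular $\mathcal E$ is not empty. For $j\ge j_0$, define
\[
K_j=(G_j+j^{-1}I)^{-1},\qquad B_j=(Q_j^TK_jQ_j)^{-1}Q_j^TK_j,\qquad\chi_j=B_j\Phi_j .
\]
By the Gauss--Markov theorem, $B_j$ minimizes $\E\nm{B\Phi_j(\epsilon)}^2+\nm B^2/j$ subject to $BQ_j=I_q$, and the minimum is $\tr\big((Q_j^TK_jQ_j)^{-1}\big)$. Any fixed element of $\mathcal E$, padded with zero coefficients, is feasible for all large $j$. Hence the minimum tends to $\nm{\chi_*}_{L^2(P)}^2$. Thus $(\chi_j)$ is a minimizing sequence for the norm on the convex set $\mathcal E$, and
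\begin{equation}\label{pop}
\chi_j\to\chi_*\text{ in }L^2(P),\qquad\nm{B_j}=O(\sqrt j),\qquad\nm{(Q_j^TK_jQ_j)^{-1}}=O(1).
\end{equation}
The proof of (i) uses only \eqref{pop}, the oddness of $\Phi_j$, and bounds polynomial in $j$ on $\Phi_j$ and its first two derivatives. These properties also hold for $\Phi_j(y)=(j\sin(y_i/j))_{i\le q}$ when $\E\nm\epsilon^2<\infty$. In that case $B_j=Q_j^{-1}\to I_q$ and $\chi_*(y)=y$.

\medskip\noindent\textbf{The pilot.}
From now on $\theta_k=\tilde\beta_k-\beta^*$. With $\Lambda(y)=\sqrt{1+\nm y^2}$, this sequence satisfies \eqref{generic} with $g_k=-\nabla\Lambda(e_k)\tilde X_k^T$ and $\kappa=1$. We have $\E\nabla\Lambda(\epsilon)=0$ and $\nabla^2\Lambda\succeq\Lambda^{-3}I$. It follows that
\[
-\ip{\E\nabla\Lambda(\epsilon-u)}u\ge c\min(\nm u,\nm u^2),
\]
first for $\nm u\le1$, and then for all $u$ by monotonicity. For large $k$, keeping only the event $\{\nm{X_k}\le j_0\}$, we get
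\[
\ip{\theta_{k-1}}{\E_{k-1}g_k}\ge\frac{c\,\lambda_{\min}(S_{j_0})\nm{\theta_{k-1}}^2}{\max(1,j_0\nm{\theta_{k-1}})} .
\]
So both parts of Lemma \ref{lem:stab} apply.

Call a sequence of events \emph{overwhelming} if the probability of the complement is $O(n^{-b})$ for every $b$. For events indexed by epochs, read $n=2^j$. By \eqref{incM}, $|M_k-M_{k-1}|\le C\gamma_k\ln(k+1)$. With $m=\lfloor n/4\rfloor$, Azuma's inequality shows that the events
\[
\{M_m^*\le1/8\},\qquad\{\Xi\le c'm^{1-\gamma}\},\qquad\{D_n\le\sqrt{\gamma_n}\,(\ln n)^2\}
\]
are overwhelming. Lemma \ref{lem:stab} with $\rho=1$ then shows that
\begin{equation}\label{pilotrate}
\{\nm{\theta_n}\le C\sqrt{\gamma_n}\,(\ln n)^2\}\quad\text{is overwhelming.}
\end{equation}
In addition, $\nm{\theta_n}\le Cn$ always holds for $n\ge1$.

\medskip\noindent\textbf{The estimated matrices.}
Write $\varepsilon_j$ for any quantity of the form $Cj^C2^{-\gamma j/2}$. The summands of $\hat G_j$, $\hat Q_j$ and $\hat S_j$ are bounded by $Cj^C$. Their conditional means differ from $G_j$, $Q_j$ and $S_j$ by at most $Cj^C\nm{\theta_{k-1}}\E\nm X$. By \eqref{pilotrate} and Azuma's inequality, the three estimation errors are at most $\varepsilon_j$ on an overwhelming event.

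The operator norms of $K_j$ and $\hat K_j$ are at most $j$. By \eqref{pop} and the perturbation bound for matrix inverses, on this event and for large $j$ all the inverses exist and
\[
\nm{\hat B_j-B_j}+\nm{\hat S_j^{-1}-S_j^{-1}}\le\varepsilon_j .
\]
Since $\nm{B_j}=O(\sqrt j)$, the correction in \eqref{onestep} is then not omitted.

\medskip\noindent\textbf{The corrected estimate.}
For $k\in\mathcal T_j$, let $\zeta'_k=\chi_j(\epsilon_k)\tilde X_k^TS_j^{-1}$, with $\zeta_k'=0$ if $j<j_0$. These matrices are independent and centered. Set $\Delta_k=\eta_k-\beta^*-\zeta'_k$.

Consider the event on which $\nm{\theta_{k-1}}\le\varepsilon_j$ and the preceding matrix bounds hold. It is overwhelming and determined by the history up to time $k-1$. On it $\nm{\Delta_k}\le\varepsilon_j$, because $\tilde X_k=0$ unless $\nm{X_k}\le j$. Since $\E\Phi_j(\epsilon)=0$, Taylor's formula gives
\[
\E_{k-1}[\Phi_j(e_k)\tilde X_k^T]=-Q_j\theta_{k-1}S_j+O(j^C\nm{\theta_{k-1}}^2).
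\]
Using $B_jQ_j=I_q$, we obtain on the same event
\[
\E_{k-1}\Delta_k=\theta_{k-1}-(\hat B_jQ_j)\,\theta_{k-1}\,(S_j\hat S_j^{-1})+O(\varepsilon_j^2)=O(\varepsilon_j^2).
\]
Outside this event $\nm{\Delta_k}\le Ck$. Therefore, for large $k$,
\[
\E\nm{\Delta_k}^2+\nm{\E_{k-1}\Delta_k}_{L^2}\le(\ln k)^Ck^{-\gamma}.
\]
Since $\gamma>1/2$, the series $\sum_k\E\nm{\Delta_k}^2/k$ and $\sum_k\nm{\E_{k-1}\Delta_k}_{L^2}/\sqrt k$ converge. So $\sum_k\Delta_k/\sqrt k$ converges almost surely and in $L^2$. By Kronecker's lemma,
\begin{equation}\label{etarep}
n(\overline\eta_n-\beta^*)-\sum_{k=1}^n\zeta'_k=o(\sqrt n)\qquad\text{almost surely and in }L^2 .
\end{equation}

By \eqref{pop}, $\zeta'_k-\chi_*(\epsilon_k)X_k^TS^{-1}\to0$ in $L^2$. These differences are independent and centered, so their sum is $o(\sqrt n)$ in $L^2$. This gives the expansion, the limit law and the limit of the quadratic error for $\overline\eta_n$.

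Next, $\nm{\zeta'_k}=O((\ln k)^C)$, and the covariance of $\varphi(\zeta'_k)$ tends to $V_*$. Hence, for every $v\in\R^{pq}$,
\[
\limsup_n\frac{|\sum_{k\le n}v^T\varphi(\zeta'_k)|}{\sqrt{2n\ln\ln n}}=\sqrt{v^TV_*v}\qquad a.s.
\]
This is Kolmogorov's law of the iterated logarithm if $v^TV_*v>0$. Otherwise it follows from \eqref{freedman} along the powers of $2$. Finite nets of the unit sphere and \eqref{etarep} give the almost sure statement for $\overline\eta_n$.

It remains to pass to $\hat\beta_n$. By \eqref{pilotrate} and $\gamma/2>1/4$, almost surely $\nm{\overline\eta_n-\tilde\beta_n}=o(n^{-1/4})$. Thus $\hat\beta_n=\overline\eta_n$ eventually. Moreover, on an overwhelming event $\beta^*$ lies in the ball onto which we project, so $\nm{\hat\beta_n-\beta^*}\le\nm{\overline\eta_n-\beta^*}$. On the complement $\nm{\hat\beta_n-\beta^*}\le Cn$. Hence $\limsup_n n\E\nm{\hat\beta_n-\beta^*}^2\le\tr V_*$. The limit law and Fatou's lemma give the matching lower bound. This proves (i).

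\medskip\noindent\textbf{Comparison of the covariances.}
If $\chi\in\overline{\mathcal E}$ and $B$ is any $q\times q$ matrix, then $\chi_*+B(\chi-\chi_*)\in\overline{\mathcal E}$. Minimality gives $\E[\chi_*(\chi-\chi_*)^T]=0$, where all functions are evaluated at $\epsilon$. So
\begin{equation}\label{pyth}
\E[\chi\chi^T]-\E[\chi_*\chi_*^T]=\E[(\chi-\chi_*)(\chi-\chi_*)^T].
\end{equation}
Let $\mathcal G$ be the closure of the linear space of pairs $(\chi,\E\nabla\chi(\epsilon))$, $\chi=B\Phi_j$, in the product of $L^2(P)$ and the space of $q\times q$ matrices. If $(\chi,I_q)\in\mathcal G$, then $\chi\in\overline{\mathcal E}$: multiply each approximating function by the inverse of its mean Jacobian.

By continuity in the frequency, $\mathcal G$ contains the pairs associated with all sine functions. By Fourier inversion, it contains the pair of every odd, smooth, compactly supported map. By cutoff, it contains the pair of every odd, smooth, bounded map with bounded Jacobian.

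Assume (A3), and let $\psi_\delta$ be the convolution of $\psi$ with an even mollifier of radius $\delta$. As $\delta\to0$, $\psi_\delta\to\psi$ in $L^2(P)$. The matrix $\E\nabla\psi_\delta(\epsilon)$ is the derivative at $0$ of the mollification of $\Psi$, so it tends to $J$ by \eqref{strict}. Thus $J^{-1}\psi\in\overline{\mathcal E}$, and \eqref{pyth} gives $V_*\preceq V$.

Assume now that the Fisher information is finite. Then $\nabla\pi$ is integrable, and integration by parts gives $\E\nabla\chi=\E[\chi\ell^T]$ for $\chi=B\Phi_j$. So $\E[\chi\ell^T]=I_q$ on $\overline{\mathcal E}$, and in particular $\mathcal I$ is invertible. The functions $\sin\ip{t_i}\cdot$ span a dense subspace of the odd functions of $L^2(P)$. Indeed, if an odd $v$ is orthogonal to all of them, the Fourier transform of $v\,dP$ vanishes. Since $\ell$ is odd, $(\mathcal I^{-1}\ell,I_q)\in\mathcal G$. Every $\chi\in\overline{\mathcal E}$ satisfies $\E[(\chi-\mathcal I^{-1}\ell)\ell^T]=0$, so $\chi_*=\mathcal I^{-1}\ell$.

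For Gaussian noise, $\chi_*(y)=y$. Since $J^{-1}\psi$ is bounded, the right side of \eqref{pyth} with $\chi=J^{-1}\psi$ is positive definite. This proves (ii).

\medskip\noindent\textbf{Robustness.}
Let $u=\theta_{k-1}\tilde X_k$. For a marked observation, $\ip{g_k}{\theta_{k-1}}\ge-\nm u$. For an unmarked one, convexity gives
\[
\ip{g_k}{\theta_{k-1}}\ge\Lambda(\epsilon_k-u)-\Lambda(\epsilon_k)\ge\nm u-2\min(\nm u,\Lambda(\epsilon_k)).
\]
The last step uses that $\Lambda$ is $1$-Lipschitz and $\Lambda(y)\ge\nm y$. Hence, for large $k$ and on $\{\theta_{k-1}=\theta\}$,
\[
\ip\theta{\E_{k-1}g_k}\ge(1-2f)\,\E[\nm{\theta X};\nm X\le j_0]-2\,\E\min(\nm\theta\nm X,\Lambda(\epsilon)),
\]
where $j_0$ may now be taken as the first index with $S_{j_0}$ positive definite. The first expectation is at least $c\nm\theta$. The second is $o(\nm\theta)$ as $\nm\theta\to\infty$, by dominated convergence. So Lemma \ref{lem:stab}(i) applies with some $\rho=R$ that depends only on $f$ and the two laws. Since $\nm{\hat\beta_n-\tilde\beta_n}\le n^{-1/4}$, (iii) follows.\qed

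\subsection{Two auxiliary lemmas}\label{sec:lemmas}

We use the following inequality of \citet[Theorem 1.6]{Fre}. Let $N$ be a real martingale with $N_0=0$. Suppose that its increments are bounded in absolute value by $y$ and that its conditional variances sum to at most $v$. Then, for $t>0$,
\begin{equation}\label{freedman}
\Pb\Big(\sup_k|N_k|>t\Big)\le2\min\left\{\exp\left(-\frac{t^2}{2(v+ty)}\right),\ \left(\frac{ev}{ty}\right)^{t/y}\right\}.
\end{equation}
The next lemma adapts to martingales the truncation arguments of \citet{FN} and \citet{dA}.

\begin{lemma}\label{lem:mart}
Let $(U_k)$ be adapted, nonnegative and identically distributed, with $U_k$ independent of the past and $\sigma^2=\E U_1^2<\infty$. Let $N$ be a real martingale with $N_0=0$ and $|N_k-N_{k-1}|\le a_kU_k$, where the $a_k$ are deterministic.
\begin{itemize}
\item[(i)] With $v=\sigma^2\sum_ka_k^2$, for all $t>0$ and all integers $b\ge1$,
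\[
\Pb\Big(\sup_k|N_k|>t\Big)\le\sum_k\Pb\left(a_kU_1>\frac t{4b}\right)+C_b\left(\frac v{t^2}\right)^b .
\]
\item[(ii)] If $a_k=1$ for all $k$, then $\limsup_n|N_n|/\sqrt{n\ln\ln n}\le15\sigma$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $y=t/(4b)$. We may assume $v\le t^2/(8b)$, since otherwise the bound is trivial for $C_b\ge(8b)^b$. The sum over $k$ bounds the probability that $a_kU_k>y$ for some $k$. Restrict the $k$th increment to $\{a_kU_k\le y\}$. The absolute conditional means of the restricted increments add up to at most $v/y\le t/2$. After centering, they are bounded by $2y$. By \eqref{freedman}, their partial sums exceed $t/2$ in absolute value with probability at most $2(4ebv/t^2)^b$.

(ii) We may assume $\sigma>0$ and discard the increments with $k<16$. Let $z_k=\sqrt{k/\ln\ln k}$. Write $N=N'+N''$, where the increments of $N'$ are the centered restrictions to $\{U_k\le\sigma z_k\}$. Since $\sum_{16\le k\le n}(k\ln\ln k)^{-1/2}\le Cz_n$, Fubini's theorem gives
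\[
\sum_{k\ge16}\frac{\E[U_1;U_1>\sigma z_k]}{\sqrt{k\ln\ln k}}\le\frac{C\,\E U_1^2}\sigma<\infty .
\]
By Kronecker's lemma, $N''_n=o(\sqrt{n\ln\ln n})$ almost surely. By \eqref{freedman} with $v=\sigma^2n$ and $y=2\sigma z_n$,
\[
\Pb\Big(\max_{k\le n}|N'_k|>10\sigma\sqrt{n\ln\ln n}\Big)\le2(\ln n)^{-2}.
\]
Apply the Borel--Cantelli lemma along $n=2^j$, and note that $10\sqrt2<15$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $(\theta_k)$ satisfy \eqref{generic}, with $\E\nm X^2<\infty$.
\begin{itemize}
\item[(i)] Let $\rho,c>0$. Suppose that, for all large $k$, $\ip{\theta_{k-1}}{\E_{k-1}g_k}\ge c\nm{\theta_{k-1}}$ on $\{\nm{\theta_{k-1}}\ge\rho/4\}$. Then there are $m_0$ and $c'>0$ such that, with $\Xi=Z_{m_0}+\rho+2M^*_{m_0}$,
\[
\sup_{n\ge2m}Z_n\le\max\left\{\tfrac34\rho+2M_m^*,\ \Xi-c'm^{1-\gamma}\right\}\qquad(m>m_0).
\]
In particular, almost surely $Z_n\le\rho$ for all large $n$.
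\item[(ii)] Suppose that $\ip{\theta_{k-1}}{\E_{k-1}g_k}\ge c\min(\nm{\theta_{k-1}},\nm{\theta_{k-1}}^2)$ for all large $k$. Then $Z_n\to0$ almost surely. For all $n$ beyond a deterministic index,
\[
Z_n\le C(\sqrt{\gamma_n}+D_n)\qquad\text{on }\{Z_k\le1\text{ for all }k\in[n/2,n]\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $\E_{k-1}Z_k^2\le Z_{k-1}^2-2\gamma_k\ip{\theta_{k-1}}{\E_{k-1}g_k}+C\gamma_k^2$ and $Z_{k-1}\ge\sqrt{\gamma_k}$. By concavity of the square root,
\begin{equation}\label{drift}
\E_{k-1}Z_k-Z_{k-1}\le-\gamma_k\frac{\ip{\theta_{k-1}}{\E_{k-1}g_k}}{Z_{k-1}}+C\gamma_k^{3/2}.
\end{equation}

(i) The right side of \eqref{drift} is always at most $C\gamma_k$. For large $k$, on $\{Z_{k-1}>\rho/2\}$ we have $\nm{\theta_{k-1}}\ge Z_{k-1}/2$, so it is at most $-c\gamma_k/4$. Choose $m_0$ such that this holds, and $(C+c/4)\gamma_k\le\rho/4$, for all $k>m_0$.

Given $n\ge2m$, let $i$ be the last index in $[m_0,n]$ with $Z_i\le\rho/2$, or $i=m_0$ if there is none. Summing the increments after time $i$ gives
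\[
Z_n\le Z_i+\frac\rho4+M_n-M_i-\frac c4\sum_{k=i+1}^n\gamma_k .
\]
If $i\ge m$, this is at most $\frac34\rho+2M_m^*$. If $i<m$, it is at most $\Xi-\frac c4m\gamma_{2m}$. Finally, $M$ is bounded in $L^2$ by \eqref{incM}. So $\Xi<\infty$ and $M_m^*\to0$ almost surely.

(ii) Part (i) applies for every $\rho$, so $Z_n\to0$. On $\{Z_{k-1}\le1\}$ we have $\ip{\theta_{k-1}}{\E_{k-1}g_k}\ge c(Z_{k-1}^2-\gamma_{k-1})$, and \eqref{drift} gives
\[
Z_k\le(1-c\gamma_k)Z_{k-1}+C\gamma_k^{3/2}+M_k-M_{k-1}.
\]
Iterate from $m=\lceil n/2\rceil$, and set $\alpha_k=\prod_{i=k+1}^n(1-c\gamma_i)$. On the stated event,
\[
Z_n\le\alpha_m+C\sum_{k=m+1}^n\alpha_k\gamma_k^{3/2}+\sum_{k=m+1}^n\alpha_k(M_k-M_{k-1}).
\]
The first two terms are $O(\sqrt{\gamma_n})$. Cut the last sum into windows of $\tau_n$ indices, numbered $i=0,1,\dots$ backwards from $n$. On window $i$, the weights $\alpha_k$ are nondecreasing in $k$ and at most $e^{-ci}$. Summation by parts bounds the contribution of this window by $e^{-ci}D_n$. Summing over $i$ completes the proof.
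\end{proof}

\end{document}
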